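# Node Embeddings Are the Optimal Small Memory of an Attributed Dynamic Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic embedding replaces the history of a network by a few numbers per node. We determine how much any representation of that size can retain. Let $n$ exchangeable nodes move between $K$ latent states, and consider any procedure that carries $o(n\log n)$ bits from one snapshot to the next, with unlimited computation. We prove that its memory adds only $o(n)$ information to one fixed $(K-1)$-dimensional embedding, the Boyen–Koller filter, whose coordinates have the same meaning at all times. This holds in every exchangeable hidden Markov model when an arbitrarily small fraction of nodes is labelled. For sparse attributed block models satisfying boundary irrelevance, it holds with no labels and in linear time, and we compute the optimum exactly.

The scale $n\log n$ is sharp. Consider two communities with degree $c$, contrast $\lambda$, persistence $\eta$ and vanishingly weak attributes. They can be tracked with $o(n\log n)$ bits if and only if $c\lambda^2>1-\eta^2$, whereas $O(n\log n)$ bits suffice whenever $c\lambda^2>(1-\eta^2)/(1+\eta^2)$.

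## 1 Introduction

Dynamic network embeddings are usually compared by experiment. Ceccherini et al. (2025) introduced attributed unfolded adjacency spectral embedding (AUASE), which brings time-varying covariates into the theory of stable embedding (Gallagher et al., 2021; Davis et al., 2023). They proved consistency for growing degrees, found that AUASE predicted future labels better than several neural methods, and left open the choice of dimension and attribute weight. Their findings raise a basic question. How good can a low-dimensional representation be, and can a more elaborate, unstable one beat every stable one?

The difficulty is that the posterior distribution of a sparse network is far from a product. Each edge correlates its endpoints, and these correlations hold an amount of information proportional to $n$. They also matter later, because news about a node is news about its former neighbours. One might hope to capture some of this with extra dimensions, a learnt update rule or a global sketch.

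We show that this is impossible until the memory is comparable in size to a sparse edge list. The main tool is an inequality valid for all exchangeable data: beyond node-wise beliefs, $\log n$ units of memory are worth at most one label (Theorem 1). Iterating it identifies an optimal recurrent embedding (Theorems 2 and 3). Its coordinates have a fixed interpretation, so this form of stability costs nothing. Compression does have a cost, which we find exactly for two communities (Theorem 4).

The algorithm is not new. It is the factored filter of Boyen and Koller (1998), and belief propagation versions go back to Murphy and Weiss (2001). Earlier analyses bound the distance of such filters from the exact filter under mixing or weak interaction (Boyen and Koller, 1998; Rebeschini and van Handel, 2015). Our contribution is optimality among all small-memory procedures, including cases where the exact filter is much better.

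The threshold $(1-\eta^2)/(1+\eta^2)$ is due to Ghasemian et al. (2016), with a finite-horizon version in Dall'Amico et al. (2020). Neither restricts memory. Wu et al. (2021) proved limitations of local streaming algorithms for community detection. Kapralov and Krachun (2019) proved a linear space bound for the different task of estimating the value of a maximum cut.

Theorem 1 is an information bottleneck bound in the sense of Tishby et al. (1999). Its proof combines three familiar devices: independent posterior replicas, the reduction of exchangeable sequences to their empirical distribution (Diaconis and Freedman, 1980), and the revelation of a few labels (Montanari, 2008). We are not aware of an earlier statement of the inequality.

## 2 Theory & Methods

At time $t\in[T]$, the nodes have latent states $Z^t\in[K]^n$ and we observe a snapshot $\mathcal G^t=(A^t,C^t)$ of edges and attributes. The initial states $Z_i^0$ are independent with law $\pi^0$. Given the past, $(Z^t,\mathcal G^t)$ is drawn from a kernel $\kappa_t(\cdot\mid Z^{t-1})$. Unless stated otherwise, $K\ge2$ and $T$ are fixed as $n\to\infty$.

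Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $\operatorname{ent}(y)$ for the entropy of a probability vector $y$. A pair $(Z,D)$ of states and data is *exchangeable* if relabelling the nodes in both leaves its law unchanged.

### 2.1 Recurrent Belief Embedding

The recurrent belief embedding (RBE) represents node $i$ at time $t$ by a probability vector $\hat Y_i^t$ on $[K]$. It may also use a set $R^t$ of nodes labelled with their current states.

**Algorithm 1 (RBE).** Put $\ell=\lceil\log n\rceil$. For $t=1,\dots,T$:

1. Let $Q$ be the law obtained by drawing $Z_i^{t-1}\sim\hat Y_i^{t-1}$ independently and then applying $\kappa_t$.
2. Compute $p_i=Q(Z_i^t\in\cdot\mid\mathcal G^t,R^t)$ for every node.
3. Round, by setting $\hat Y_i^t(a)\propto\lfloor\ell\,p_i(a)\rfloor+1$.
4. Discard everything except $\hat Y^t$.

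The rounding gives
$$
\hat Y_i^t(a)\ge\frac{p_i(a)}{1+K/\ell},\qquad H(\hat Y^t)\le Kn\log(\ell+1)=O(n\log\log n).\tag{1}
$$

We compare RBE with the following class.

**Definition 1 (Recurrent summary).** A recurrent summary of size $s$ is a sequence $M^t=\Psi_t(M^{t-1},\mathcal G^t,R^t)$, where each $\Psi_t$ is an arbitrary measurable map taking at most $e^s$ values. We allow two initialisations.

- In a *cold start*, $M^0$ is constant and $\hat Y_i^0=\pi^0$.
- In a *warm start*, $M^0$ is any randomised function of $Z^0$ and $\hat Y_i^0$ is the point mass at $Z_i^0$.

The maps may depend on the model and on $n$, and need not treat nodes symmetrically. Our bounds are uniform over these maps, so they extend to randomised procedures by fixing the seed.

### 2.2 Attributed Dynamic Network Model

Our main example is a bounded-degree, finite-state counterpart of the model of Ceccherini et al. (2025).

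**Definition 2 (Sparse attributed dynamic block model).** Each node moves independently according to transition matrices $W^t$, and $\pi^t$ denotes the law of $Z_i^t$. Given the states, independently,
$$
A_{ij}^t\sim\operatorname{Bernoulli}\bigl(B^t_{Z_i^tZ_j^t}/n\bigr)\quad(i<j),\qquad C_i^t\sim F^t_{Z_i^t}.
$$
Here $B^t$ is symmetric and nonnegative, the $F_a^t$ are arbitrary distributions, and no parameter depends on $n$.

Let $f_a^t$ be the density of $F_a^t$ with respect to $\sum_bF_b^t$, and put
$$
q_i(a)=(\hat Y_i^{t-1}W^t)_a\,f_a^t(C_i^t)\,e^{-(B^t\pi^t)_a}.
$$
*Local RBE of depth $r$* uses no labels and replaces step 2 by belief propagation. With $\partial i$ the neighbours of $i$ at time $t$, it computes probability vectors
$$
\mu^0_{i\to j}=\pi^t,\qquad
\mu^{u+1}_{i\to j}(a)\propto q_i(a)\prod_{l\in\partial i\setminus j}(B^t\mu^u_{l\to i})_a,\qquad
p_i(a)\propto q_i(a)\prod_{l\in\partial i}(B^t\mu^{r-1}_{l\to i})_a .
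$$
For fixed $r$ and $K$, its cost is linear in the numbers of nodes and edges.

To describe its limit, we define laws $\nu_t$ on probability vectors. Let $\nu_0$ be the law of $\hat Y_1^0$. Given $\nu_{t-1}$, specify the joint law of a belief $y$, a state $Z$ and an attribute $C$ by
$$
y\sim\nu_{t-1},\qquad Z\sim yW^t,\qquad C\sim F_Z^t.
$$
Grow a branching tree whose root has state drawn from $\pi^t$. A vertex in state $a$ has $\operatorname{Poisson}(B^t_{ab}\pi_b^t)$ children in state $b$. Every vertex independently draws a pair $(y,C)$ conditional on its state. Then $\nu_t$ is the law of the posterior of the root's state, given the tree and all these pairs. We write $\mathcal H(\nu)=\int\operatorname{ent}(y)\,\nu(dy)$.

### 2.3 Theoretical Results

We use the following assumptions.

**Assumption 1 (Exchangeability).** Each $\kappa_t$ commutes with relabelling of the nodes.

**Assumption 2 (Small memory).** $s=o(n\log n)$.

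**Assumption 3 (Boundary irrelevance).** In the tree for time $t$, let $H^+_{t,\rho}$ be the conditional entropy of the root's state when the states at depth $\rho$ are also revealed. Then $H^+_{t,\rho}\to\mathcal H(\nu_t)$ as $\rho\to\infty$, for each $t\in[T]$.

Assumption 1 holds in Definition 2. It also allows dense graphs, hyperedges, attributes of growing dimension, and nodes that influence each other's moves. In Definition 2, Assumption 2 says that the memory is asymptotically smaller than one edge list.

Assumption 3 is needed only for the label-free algorithm. It can fail, but it holds in each of the following cases.

1. Every snapshot is subcritical, meaning that $B^t\operatorname{diag}(\pi^t)$ has spectral radius below one. The tree is then finite. This case allows any $K$, any dynamics and any attributes.
2. There are two symmetric communities with informative symmetric attributes, at any degree. Yu and Polyanskiy (2024) prove boundary irrelevance for the binary symmetric broadcast process on a Poisson tree whose vertices are observed through any non-trivial symmetric channel. Here that channel is $Z\mapsto(y,C)$.
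3. The model is invariant under all permutations of the $K$ states, the attributes are informative, and $c\lambda^2>1+C_0\max(\lambda,1/K)\log K$. Here $c$ is the mean degree, $\lambda$ is the non-trivial eigenvalue of $B/(cK)$, and $C_0$ is an absolute constant (Gu and Polyanskiy, 2023, Theorem 1).

Our first result concerns a single compression of arbitrary exchangeable data.

**Theorem 1 (Compression inequality).** *Let $(Z,D)$ be exchangeable with $Z\in[K]^n$, and put $h(m)=H(Z_1,\dots,Z_m\mid D)/m$. Let $U$ be any random variable, and let $M$ be a function of $(D,U)$ with $H(M)\le s$. For all integers $k\ge1$ and $1\le m\le n$,*
$$
H(Z\mid M)\ \ge\ n\,h(m)-\frac sk-\frac{2n}{m}\Bigl\{I(Z;U\mid D)+K^k\log(n+1)\Bigr\}.\tag{2}
$$
*In particular, if $U$ is constant, $m=n^{1-o(1)}$ and $s=O(n\log n)$, then*
$$
H(Z\mid M)\ \ge\ n\,h(m)-\frac{s}{\log n}\,\log K-o(n).\tag{3}
$$
*The constant $\log K$ in (3) cannot be reduced.*

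The quantity $h(m)$ is the average loss in predicting one node from the data and fewer than $m$ other labels. Data processing alone gives $H(Z\mid M)\ge n\,h(n)$. Theorem 1 replaces $h(n)$ by $h(m)$ with $m=o(n)$, so the information held in correlations between nodes is lost to every small summary. The variable $U$, which need not be exchangeable, will represent earlier memory.

We measure what a summary knows beyond the embedding by
$$
\Delta_t(M)=\mathbb E\,\mathrm{KL}\Bigl(\mathbb P(Z^t\in\cdot\mid M^t,\hat Y^t)\,\Big\|\,\bigotimes_{i=1}^n\hat Y_i^t\Bigr).
$$
This is at least $I(Z^t;M^t\mid\hat Y^t)$. If $\mathcal L_t=-\sum_i\mathbb E\log\hat Y_i^t(Z_i^t)$ denotes the log loss of the embedding, then
$$
\Delta_t(M)=\mathcal L_t-H(Z^t\mid M^t,\hat Y^t)\ \ge\ \mathcal L_t-H(Z^t\mid M^t).\tag{4}
$$

**Theorem 2 (Optimality in every exchangeable model).** *Suppose Assumptions 1 and 2 hold, and fix $\theta\in(0,1/2]$. At each time, independently, let $R^t$ label a uniformly random set of nodes whose size is uniform on $\{0,\dots,\lceil\theta n\rceil-1\}$. Then RBE satisfies*
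$$
\sup_M\Delta_t(M)=o(n)\qquad\text{for all }t\in[T],
$$
*where the supremum is over recurrent summaries of size $s$.*

The summary and the embedding receive the same data, including the labels. By a diagonal argument, $\theta$ may tend to zero sufficiently slowly. Some such perturbation is needed in general, since a symmetry between states can make every marginal uninformative.

**Theorem 3 (Optimality without labels).** *In the model of Definition 2, with no labels, suppose Assumptions 2 and 3 hold. Then local RBE of depth $r$ satisfies*
$$
\lim_{r\to\infty}\limsup_{n\to\infty}\ \frac1n\sup_M\Delta_t(M)=0\qquad\text{for all }t\in[T].
$$
*Moreover,*
$$
\liminf_{n\to\infty}\ \frac1n\inf_MH(Z^t\mid M^t)\ \ge\ \mathcal H(\nu_t).\tag{5}
$$
*If $s\ge Kn\log(\ell+1)$, the limit in (5) exists and equals $\mathcal H(\nu_t)$.*

Thus the optimal performance is the same for every memory size from order $n\log\log n$ up to $o(n\log n)$.

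### 2.4 Stability Properties

At bounded degree the noise in an embedding does not generally vanish, so two nodes in the same state need not receive nearly equal vectors. What downstream learning needs is that a point of the embedding space keeps its meaning over time. The next lemma shows that RBE has this property, even when the composition of the population changes.

**Lemma 1 (RBE stability).**

*(i) For every summary and every $t$,*
$$
\frac1n\sum_i\mathbb E\bigl\|\mathbb P(Z_i^t\in\cdot\mid M^t,\hat Y^t)-\hat Y_i^t\bigr\|_1\le\sqrt{2\Delta_t(M)/n}.
$$

*(ii) In Definition 2, write $W=W^{t+1}$ and $B=B^{t+1}$. The average over $i<j$ of*
$$
\mathbb E\bigl|\,n\,\mathbb P(A_{ij}^{t+1}=1\mid M^t,\hat Y^t)-\hat Y_i^tWBW^\top(\hat Y_j^t)^\top\bigr|
$$
*is at most $\max_{a,b}B_{ab}\sqrt{2\Delta_t(M)/\lfloor n/2\rfloor}$.*

*(iii) For local RBE and $\pi_a^t>0$, the law of $\hat Y_i^t$ given $Z_i^t=a$ does not depend on $i$. It converges to $y_a\nu_t(dy)/\pi_a^t$ as $n\to\infty$ and then $r\to\infty$. In a stationary model with a cold start, $\nu_t$ converges as $t\to\infty$.*

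Under Theorem 2 or 3, one classifier, $y\mapsto\arg\max_ay_a$, is therefore asymptotically as accurate at each time as any classifier built on any small recurrent summary. This remains true if the competitor is retrained at every time. Part (ii) gives the corresponding bilinear link predictor. Part (iii) gives spatial stability in distribution and, under stationarity, eventual temporal stability in distribution.

### 2.5 Parameter Selection

Within the class of Definition 1, dimension $K-1$ suffices. An embedding with $d$ coordinates of $b$ bits each cannot improve on it when $db=o(\log n)$. There is also no attribute weight to tune, because attributes enter through their likelihood.

The only tuning parameter of local RBE is its depth $r$, and the limiting log loss is nonincreasing in $r$. The algorithm does use the model parameters. The lower bounds hold even against procedures that know them.

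## 3 Examples

### 3.1 Method Comparison

Architectures that retain only a state vector per node, such as JODIE (Kumar et al., 2019), satisfy Definition 1 and Assumption 2 when that state has $o(\log n)$ bits. Architectures that also retain recent neighbours, such as TGN (Rossi et al., 2020), spend order $\log n$ bits per node and fall outside the bound. Theorem 4 shows that this extra memory can be necessary.

AUASE reads all snapshots together and is not recurrent. Theorem 1 still applies to its rounded output.

### 3.2 Two Communities

Let the states be uniform on $\{-1,1\}$ and flip symmetrically, with $\mathbb E[Z_i^t\mid Z_i^{t-1}]=\eta Z_i^{t-1}$. Let $B_{ab}=c(1+\lambda ab)$. Each node has one attribute $C_i^t\in\{-1,1\}$ with $\mathbb E[C_i^t\mid Z_i^t]=\alpha Z_i^t$. Take $c>0$, $|\lambda|<1$, $\eta,\alpha\in(0,1)$, and a cold start.

We say that the communities can be *tracked* if the long-run information retained per node stays bounded away from zero as $\alpha\to0$.

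**Theorem 4 (Sharp threshold).**

*(a) If $c\lambda^2\le1-\eta^2$ and $s=o(n\log n)$, then*
$$
\limsup_{n\to\infty}\ \sup_M\ \sup_{t\ge1}\ \frac{I(Z^t;M^t)}n\ \le\ v(\alpha):=\sqrt{\frac{-2\log(1-\alpha^2)}{1-\eta^4}}.
$$

*(b) If $c\lambda^2>1-\eta^2$, then for every $\alpha$, local RBE satisfies*
$$
\liminf_{t\to\infty}\ \liminf_{r\to\infty}\ \liminf_{n\to\infty}\frac{I(Z^t;\hat Y^t)}n\ \ge\ \frac12\Bigl(1-\frac1{\sqrt{\eta^2+c\lambda^2}}\Bigr)>0.
$$

*(c) If $c\lambda^2>(1-\eta^2)/(1+\eta^2)$, there are $L$ and $\delta>0$, independent of $\alpha$, with the following property. Storing the last $L$ snapshots gives a summary of size $O(n\log n)$ such that $\liminf_nI(Z^t;M^t)/n\ge\delta$ for every $t\ge L$.*

Part (a) has no restriction on the horizon, which may be exponential in $n$ or longer. Parts (a) and (c) show that tracking needs $\Theta(n\log n)$ bits throughout the window
$$
\frac{1-\eta^2}{1+\eta^2}<c\lambda^2\le1-\eta^2.
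$$
A small memory therefore needs $1+\eta^2$ times the degree at the threshold of Ghasemian et al. (2016). This factor tends to two for slowly changing communities.

### 3.3 Static Communities in a Stream

When the states never change, the loss from a small memory can be total.

**Corollary 1.** *In Definition 2, let every $W^t$ be the identity, let there be no attributes, and let $B^t=B$ with $B\pi^0=c\mathbf 1$ for some $c<1$. For every fixed $T$, every cold-start summary of size $o(n\log n)$ has $I(Z^T;M^T)=o(n)$.*

*Proof.* The snapshots are subcritical, so Assumption 3 holds. All states have the same offspring mean, so the shape of the tree is independent of the root's state. By induction, $\nu_t$ is the point mass at $\pi^0$. Now apply (5). $\square$

The union of the snapshots has connectivity $TB$ to first order, and this can be any degree-balanced matrix. Hence a single pass with $o(n\log n)$ bits learns a vanishing amount per node, however large the constant total degree and however strong the communities.

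## 4 Conclusion

Below the scale $n\log n$, the best memory of an exchangeable dynamic network is a node embedding of dimension $K-1$ with fixed coordinates. Extra dimensions, unstable coordinates and unlimited computation give no asymptotic gain. At that scale, storing edges can make an otherwise impossible tracking problem solvable.

The results have limits. They concern finitely many states and known parameters. Theorem 2 uses a few labels and exact inference within each snapshot, and we remove both only under boundary irrelevance. We leave open whether, at growing degree, the barrier extends from $n\log n$ to the full size of the edge list.

## References

- B. Bollobás, S. Janson and O. Riordan (2007). The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms* 31.
- X. Boyen and D. Koller (1998). Tractable inference for complex stochastic processes. *UAI*.
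- E. Ceccherini, I. Gallagher, A. Jones and D. Lawson (2025). Unsupervised attributed dynamic network embedding with stability guarantees. *UAI*; arXiv:2503.02859.
- T. Cover and J. Thomas (2006). *Elements of Information Theory*, 2nd edition. Wiley.
- L. Dall'Amico, R. Couillet and N. Tremblay (2020). Community detection in sparse time-evolving graphs with a dynamical Bethe-Hessian. arXiv:2006.04510.
- E. Davis, I. Gallagher, D. Lawson and P. Rubin-Delanchy (2023). A simple and powerful framework for stable dynamic network embedding. arXiv:2311.09251.
- P. Diaconis and D. Freedman (1980). Finite exchangeable sequences. *Annals of Probability* 8.
- W. Evans, C. Kenyon, Y. Peres and L. Schulman (2000). Broadcasting on trees and the Ising model. *Annals of Applied Probability* 10.
- I. Gallagher, A. Jones and P. Rubin-Delanchy (2021). Spectral embedding for dynamic networks with stability guarantees. *NeurIPS*.
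- A. Ghasemian, P. Zhang, A. Clauset, C. Moore and L. Peel (2016). Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Physical Review X* 6.
- Y. Gu and Y. Polyanskiy (2023). Uniqueness of BP fixed point for the Potts model and applications to community detection. *COLT*; arXiv:2303.14688.
- M. Kapralov and D. Krachun (2019). An optimal space lower bound for approximating MAX-CUT. *STOC*.
- S. Kumar, X. Zhang and J. Leskovec (2019). Predicting dynamic embedding trajectory in temporal interaction networks. *KDD*.
- A. Montanari (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.
- K. Murphy and Y. Weiss (2001). The factored frontier algorithm for approximate inference in DBNs. *UAI*.
- P. Rebeschini and R. van Handel (2015). Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability* 25.
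- E. Rossi et al. (2020). Temporal graph networks for deep learning on dynamic graphs. arXiv:2006.10637.
- N. Tishby, F. Pereira and W. Bialek (1999). The information bottleneck method. *Allerton Conference*.
- Y. Wu et al. (2021). Streaming belief propagation for community detection. *NeurIPS*.
- Q. Yu and Y. Polyanskiy (2024). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Transactions on Information Theory* 70.

# Supplementary Material

## A Proof of Theorem 1

Write $I_0=I(Z;U\mid D)$ and $\Lambda=K^k\log(n+1)$. Given $(D,U)$, draw independent replicas $Z^{[1]},\dots,Z^{[k]}$ from the conditional law of $Z$. Let $X_i\in[K]^k$ list the states that they assign to node $i$. Put $X=(X_1,\dots,X_n)$, and let $\tau$ be the empirical distribution of $X_1,\dots,X_n$.

We use two counting facts (Cover and Thomas, 2006, Section 11.1). The variable $\tau$ takes at most $e^\Lambda$ values. At least $e^{n\operatorname{ent}(\tau)-\Lambda}$ sequences have empirical distribution $\tau$.

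**Step 1: the replicas share one summary.** Each pair $(Z^{[j]},M)$ has the law of $(Z,M)$. Therefore
$$
H(X)\le H(M)+H(X\mid M)\le s+kH(Z\mid M).\tag{6}
$$

**Step 2: exchangeability forces high entropy.** Let $P_X$ be the law of $X$. Let $\bar P$ be the law it would have if the replicas were drawn given $D$ alone. By joint convexity of relative entropy,
$$
\mathrm{KL}(P_X\|\bar P)\le\mathbb E\,\mathrm{KL}\bigl(\mathbb P(Z\in\cdot\mid D,U)^{\otimes k}\,\|\,\mathbb P(Z\in\cdot\mid D)^{\otimes k}\bigr)=kI_0.
$$
Since $(Z,D)$ is exchangeable, $\bar P$ is invariant under permutations of the nodes. It is thus constant on sequences with the same empirical distribution, so $-\log\bar P(X)\ge n\operatorname{ent}(\tau)-\Lambda$. Hence
$$
H(X)=-\mathbb E\log\bar P(X)-\mathrm{KL}(P_X\|\bar P)\ge n\,\mathbb E\operatorname{ent}(\tau)-\Lambda-kI_0.\tag{7}
$$

**Step 3: the empirical distribution is spread out.** Let $S$ be a uniform ordered list of $m$ distinct nodes, independent of everything else. Given $\tau$, each entry of $X_S$ has law $\tau$. Therefore
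$$
\begin{aligned}
m\,\mathbb E\operatorname{ent}(\tau)&\ge H(X_S\mid\tau)\ge H(X_S\mid\tau,S,D,U)\\
&\ge H(X_S\mid S,D,U)-\Lambda\\
&=kH(Z_S\mid S,D,U)-\Lambda\\
&\ge k\{m\,h(m)-I_0\}-\Lambda.
\end{aligned}\tag{8}
$$
The equality uses conditional independence of the replicas. The last line uses $H(Z_S\mid S,D)=m\,h(m)$ and $I(Z_S;U\mid S,D)\le I_0$.

Combining (6)–(8) gives
$$
kH(Z\mid M)\ge kn\,h(m)-s-(1+n/m)(kI_0+\Lambda),
$$
which implies (2). For (3), take $k=\lfloor\log_K(m/\log^2n)\rfloor=(1-o(1))\log n/\log K$.

**Sharpness.** Let $n$ be even, let $D$ be a uniform perfect matching, and give each matched pair a common independent uniform state. Then $h(m)\ge(1-m/n)\log K$.

Let $M$ list $j\le n/2$ of the pairs. Then $H(M)\le\log\binom{n^2}{j}\le j\log n+n$, while $H(Z\mid M)\le(n-j)\log K$. For $j$ proportional to $n$ and $m=\lceil n/\log n\rceil$, equality holds in (3) up to $o(n)$. $\square$

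## B Proof of Theorem 2

Put $\delta_t=\sup_M\Delta_t(M)/n$. Both initialisations have $\delta_0=0$. Suppose that $\delta_{t-1}\to0$. Write $Z=Z^t$ and $D_0=(\hat Y^{t-1},\mathcal G^t)$. The algorithm commutes with relabelling, so $(Z,D_0)$ is exchangeable.

**Step 1: propagating the error.** Condition on $(M^{t-1},\hat Y^{t-1})$. The true law of $(Z,\mathcal G^t)$ and the law $Q$ arise by applying $\kappa_t$ to the two laws compared in $\Delta_{t-1}(M)$. Data processing and the chain rule give
$$
\mathbb E\,\mathrm{KL}\bigl(\mathbb P(Z\in\cdot\mid D_0,M^{t-1})\,\|\,Q(Z\in\cdot\mid D_0)\bigr)\le n\delta_{t-1}.
$$
Equivalently,
$$
I(Z;M^{t-1}\mid D_0)+\mathbb E\,\mathrm{KL}\bigl(\mathbb P(Z\in\cdot\mid D_0)\,\|\,Q(Z\in\cdot\mid D_0)\bigr)\le n\delta_{t-1}.\tag{9}
$$

**Step 2: applying Theorem 1.** Take $D=(D_0,R^t)$ and $U=M^{t-1}$. Since $R^t$ is an independently randomised function of $Z$,
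$$
I(Z;U\mid D)\le I(Z,R^t;U\mid D_0)=I(Z;U\mid D_0)\le n\delta_{t-1}.
$$
The pair $(M^t,\hat Y^t)$ is a function of $(D,U)$. Its entropy is $o(n\log n)$ by (1) and Assumption 2. Apply (2) to this pair with $k=\lfloor\tfrac12\log_Kn\rfloor$, and use (4). Uniformly over $n^{3/4}\le m\le n$,
$$
\delta_t\le\frac{\mathcal L_t}n-h(m)+\frac{2n}m\delta_{t-1}+o(1).\tag{10}
$$

**Step 3: comparing the loss with $h(m)$.** Let $N=\lceil\theta n\rceil$, and let $J$ be the number of labelled nodes. Put
$$
e_j=H(Z_{j+1}\mid D_0,Z_1,\dots,Z_j),\qquad
e_j+\gamma_j=-\mathbb E\log Q(Z_{j+1}\mid D_0,Z_1,\dots,Z_j).
$$
By exchangeability, $e_j$ is nonincreasing. By (9) and the chain rule, $\gamma_j\ge0$ and $\sum_j\gamma_j\le n\delta_{t-1}$.

Before rounding, labelled nodes incur no loss. Given $J=j$, each other node incurs expected loss $e_j+\gamma_j$. Using (1),
$$
\frac{\mathcal L_t}n\le\mathbb E[(1-J/n)e_J]+\frac{\delta_{t-1}}\theta+\log(1+K/\ell).
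$$

Now suppose $N+m\le n$. Given $J$, the expected number of unlabelled nodes among the first $m$ is $m(1-J/n)$. In the chain rule for $H(Z_1,\dots,Z_m\mid D)$, each contributes at least $e_{J+m}$. Hence
$$
h(m)\ge\mathbb E[(1-J/n)e_{J+m}]\ge\mathbb E[(1-J/n)e_J]-\frac{m\log K}N,
$$
where the last step uses the telescoping bound $\sum_{j<N}(e_j-e_{j+m})\le m\log K$.

Choose $m=\lceil n\sqrt{\delta_{t-1}}+n^{3/4}\rceil=o(n)$. Then (10) gives
$$
\delta_t\le\frac{\delta_{t-1}}\theta+\Bigl(2+\frac{\log K}\theta\Bigr)\sqrt{\delta_{t-1}}+o(1)\longrightarrow0.\qquad\square
$$

## C Proof of Theorem 3

Steps 1 and 2 of Appendix B use only that $\hat Y^t$ is an equivariant function of $D$ with entropy $o(n\log n)$. Thus (9) and (10) hold for local RBE, with $D=D_0$. It remains to evaluate $\mathcal L_t$ and bound $h(m)$.

**Step 1: the local limit.** Superimpose the snapshots and mark each edge with its time. This is a sparse inhomogeneous random graph whose finitely many vertex types are state trajectories. By the standard branching-process coupling (see Bollobás et al., 2007), any fixed-radius neighbourhood of node 1, with its marks, converges in total variation to that of a multitype Poisson tree.

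For a vertex $v$ of this tree, define observations $\mathcal O_{t,r}(v)$ recursively. Let $\mathcal O_{0,r}(v)$ be trivial in a cold start and $Z_v^0$ in a warm start. For $t\ge1$, it consists of:

- the tree of descendants of $v$ along time-$t$ edges, to depth $r$;
- $C_u^t$ and $\mathcal O_{t-1,r}(u)$, for each vertex $u$ of that tree at depth less than $r$.

The observations $\mathcal O_{t-1,r}(u)$ use only earlier edges, so they lie in disjoint subtrees. They are conditionally independent given the states $Z_u^t$, and each depends on those states only through its own $Z_u^t$. By induction, local RBE without rounding computes exactly the posterior of $Z_v^t$ given $\mathcal O_{t,r}(v)$. Call its law $\nu_{t,r}$.

These observations increase with $r$. By induction on $t$, the posterior given their limit $\mathcal O_{t,\infty}$ has law $\nu_t$. Martingale convergence gives
$$
\nu_{t,r}\to\nu_t,\qquad\mathcal H(\nu_{t,r})\downarrow\mathcal H(\nu_t).\tag{11}
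$$
The updates are continuous wherever their normalising constants are positive, which holds almost surely on the tree. The rounding error vanishes as $n\to\infty$. Thus $(Z_1^t,\hat Y_1^t)$ converges in law to $(Z,y)$, where $y\sim\nu_{t,r}$ and $Z\sim y$.

**Step 2: convergence of the loss.** We check uniform integrability. The vector $p_i$ is the root marginal of a weighted measure on the tree of non-backtracking walks from $i$ of length at most $r$. Rescale $B^t$ in the edge factors so that its entries are at most one. The total weight is then at most one.

Keeping only the configuration given by the true states yields
$$
-\log\hat Y_i^t(Z_i^t)\le\sum_j\Bigl\{C_1-\log f^t_{Z_j^t}(C_j^t)-\log\hat Y_j^{t-1}(Z_j^{t-1})\Bigr\}.
$$
The sum runs over that tree, and $C_1$ depends only on the model.

Unroll this bound to time zero. The number of walks of bounded length from node 1 has moments bounded in $n$. Given the states and edges, $\mathbb P(f^t_{Z_j^t}(C_j^t)\le x)\le Kx$. So the loss of node 1 is bounded in $L^2$, and
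$$
\mathcal L_t/n\to\mathcal H(\nu_{t,r}).\tag{12}
$$

**Step 3: a lower bound on $h(m)$.** Drop the superscript $t$ from the states and parameters. Fix integers $\rho,b\ge1$ and $\varepsilon\in(0,1)$, and let $m=\lceil\varepsilon n\rceil$.

Call $i\in[m]$ *good* if its ball of radius $2\rho$ in snapshot $t$ is a tree, has at most $b$ nodes, and contains no other node of $[m]$. Let $S$ be the set of good nodes, and let $\mathcal U$ be the set of nodes at distance less than $\rho$ from $S$. Both sets are functions of $D$. The balls of radius $\rho$ around good nodes are disjoint, and $|\mathcal U|\le bm$.

We have
$$
Q(z\mid D)\propto\prod_i(\hat Y_i^{t-1}W)_{z_i}f_{z_i}(C_i)\prod_{\text{edges }ij}B_{z_iz_j}\prod_{\text{non-edges }ij}(1-B_{z_iz_j}/n).
$$
Fix the states outside $\mathcal U$ at their true values, and let $\hat\pi$ be the empirical law of all true states. Uniformly in $z_{\mathcal U}$, the logarithm of the product over non-edges meeting $\mathcal U$ is
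$$
-\sum_{i\in\mathcal U}(B\pi)_{z_i}+O(\xi),\qquad\xi=|\mathcal U|\Bigl(\|\hat\pi-\pi\|_1+\frac{|\mathcal U|+b}n\Bigr).
$$
Also $\mathbb E\xi/m\le b^2\varepsilon+o(1)$.

Consequently $Q(z_S\mid D,Z_{\mathcal U^c})$ is within a factor $e^{O(\xi)}$ of $\prod_{i\in S}p_i^+(z_i)$. Here $p_i^+$ is the root marginal on the ball around $i$, with vertex weights $q_j$, edge weights $B$, and the true states imposed at depth $\rho$. By (9) and the chain rule,
$$
\begin{aligned}
m\,h(m)&\ge H(Z_S\mid D,Z_{\mathcal U^c})\\
&\ge-\mathbb E\log Q(Z_S\mid D,Z_{\mathcal U^c})-n\delta_{t-1}\\
&\ge m\,\mathbb E\bigl[-\mathbf 1\{1\text{ is good}\}\log p_1^+(Z_1)\bigr]-O(\mathbb E\xi)-n\delta_{t-1}.
\end{aligned}
$$

In the local limit, $p_1^+$ is the exact root posterior given the ball, its attributes, the observations $\mathcal O_{t-1,r}$ and the boundary states. Since $\mathcal O_{t-1,r}$ is contained in $\mathcal O_{t-1,\infty}$, its expected entropy is at least $H^+_{t,\rho}$. Given these data, being good is independent of the root's state.

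The limiting probability of not being good is at most $\zeta_{\rho,b}+b\varepsilon$, where $\zeta_{\rho,b}$ is the probability that the tree has more than $b$ vertices to depth $2\rho$. Write $\bar\delta_t(r)=\limsup_n\delta_t$. Fatou's lemma gives
$$
\liminf_nh(m)\ge H^+_{t,\rho}-\zeta_{\rho,b}\log K-C_2b^2\varepsilon-\bar\delta_{t-1}(r)/\varepsilon,\tag{13}
$$
where $C_2$ depends only on the model.

**Step 4: induction.** By (10), (12) and (13),
$$
\bar\delta_t(r)\le\mathcal H(\nu_{t,r})-H^+_{t,\rho}+\zeta_{\rho,b}\log K+C_2b^2\varepsilon+3\bar\delta_{t-1}(r)/\varepsilon.
$$
Suppose $\bar\delta_{t-1}(r)\to0$ as $r\to\infty$, which holds for $t=1$. Let $r\to\infty$, $\varepsilon\to0$, $b\to\infty$ and $\rho\to\infty$, in that order. By (11) and Assumption 3, $\bar\delta_t(r)\to0$.

The bound (5) now follows from (4), (11) and (12). If $s\ge Kn\log(\ell+1)$, local RBE is itself an admissible summary. Since $H(Z^t\mid\hat Y^t)\le\mathcal L_t$, letting $r\to\infty$ gives the matching upper bound. $\square$

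## D Proof of Lemma 1

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals on disjoint blocks. Taking single nodes as blocks, then applying Pinsker's and Jensen's inequalities, proves (i).

For (ii), take a uniformly random collection of $\lfloor n/2\rfloor$ disjoint pairs as blocks and argue in the same way. Given $Z^t$ and the past, the edge probability is $(WBW^\top)_{Z_i^tZ_j^t}/n$. The entries of $WBW^\top$ lie between zero and $\max_{a,b}B_{ab}$.

The first two claims of (iii) follow from exchangeability and Step 1 of Appendix C. For the last, extend the stationary tree to negative times. Then $\nu_t$ is the law of the time-zero posterior for a cold start at time $-t$. The corresponding observations increase with $t$, so martingale convergence applies. $\square$

## E Proof of Theorem 4

Call an observation of a uniform sign a *symmetric view* if its channel is symmetric under a change of sign. Its *quality* is $\mathbb Ex^2$, where $x$ is the posterior mean of the sign. A view of quality $V$ carries mutual information between $V/2$ and $V$. Passing the sign through a symmetric flip with correlation $\eta$ multiplies the quality by $\eta^2$.

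The upper bound below is a form of the classical subadditivity for binary symmetric channels (see Evans et al., 2000).

**Lemma 2.** *Combine conditionally independent symmetric views of qualities $v_1,\dots,v_j$ with an independent $\operatorname{Poisson}(c)$ number of further such views of quality $v_0$. The total quality $V$ satisfies*
$$
(1-V)^2\Bigl(cv_0+\sum_{l=1}^jv_l\Bigr)\le V\le1-e^{-cv_0}\prod_{l=1}^j(1-v_l).
$$

*Proof.* Two views with posterior means $x$ and $y$ combine to $(x+y)/(1+xy)$. The magnitudes $|x|$ and $|y|$ are independent. Given $x$ and $|y|$, we have $y=\pm|y|$ with probabilities $(1\pm x|y|)/2$. So adding the second view increases the quality by
$$
\mathbb E\,\frac{y^2(1-x^2)^2}{1-x^2y^2},
$$
where $0/0$ is read as zero. This lies between $(1-\mathbb Ex^2)^2\,\mathbb Ey^2$ and $(1-\mathbb Ex^2)\,\mathbb Ey^2$.

Add the views one at a time, noting that every partial quality is at most $V$. Treat the Poisson family as $N$ independent $\operatorname{Poisson}(c/N)$ families, each a symmetric view of quality $cv_0/N+O(N^{-2})$, and let $N\to\infty$. $\square$

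Let $V_t$ be the quality associated with $\nu_t$. The root combines its previous belief, its attribute and its children's subtrees. Lemma 2 gives
$$
(1-V_t)^2(\eta^2V_{t-1}+\alpha^2+c\lambda^2V_t)\ \le\ V_t\ \le\ 1-(1-\eta^2V_{t-1})(1-\alpha^2)e^{-c\lambda^2V_t}.\tag{14}
$$

**Part (a).** Suppose the upper bound in (14) holds with both $V_t$ and $V_{t-1}$ replaced by the same number $V$. Taking logarithms and expanding,
$$
\sum_{j\ge1}\frac{(1-\eta^{2j})V^j}j\le c\lambda^2V-\log(1-\alpha^2).
$$
Since $c\lambda^2\le1-\eta^2$, the first two terms of the series show that $V\le v(\alpha)$.

This applies to $V=V_t$ whenever $V_t\ge V_{t-1}$. From a cold start, induction therefore gives $V_t\le v(\alpha)$ for all $t$. It also applies to $V=\limsup_tV_t$. From a warm start, it gives $\limsup_tV_t^{\mathrm{warm}}\le v(\alpha)$.

Assumption 3 holds for both starts by the theorem of Yu and Polyanskiy (2024). Fix $L$. For $t\le L$, the bound (5) gives $I(Z^t;M^t)/n\le v(\alpha)+o(1)$.

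For $t>L$, restart the clock at $t-L$. The memory $M^{t-L}$ is conditionally independent of the future given $Z^{t-L}$, so it is a valid warm start. By stationarity, (5) with horizon $L$ gives
$$
I(Z^t;M^t)/n\le V_L^{\mathrm{warm}}+o(1),
$$
uniformly in $t$ and $M$. Let $n\to\infty$ and then $L\to\infty$.

**Part (b).** The attribute alone gives $V_t\ge\alpha^2$. Hence $V_*=\liminf_tV_t$ is positive. The lower bound in (14) gives
$$
V_*\ge(1-V_*)^2(\eta^2+c\lambda^2)V_*,
$$
so $V_*\ge1-(\eta^2+c\lambda^2)^{-1/2}$.

Also $I(Z^t;\hat Y^t)\ge n\log2-\mathcal L_t$. By (11) and (12), the right side divided by $n$ tends to $\log2-\mathcal H(\nu_t)\ge V_t/2$.

**Part (c).** Consider the limiting tree of $L$ consecutive snapshots, with all edges and attributes observed. Let $x_u\ge\alpha^2$ be the quality of the whole observation for the root's state at time $u\in[L]$. Put $w=(1-\max_ux_u)^2$.

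At time $u$ the root has $\operatorname{Poisson}(c)$ neighbours, each supplying a view of quality $\lambda^2x_u$. Let $g_u^-$ be the quality, for the state at time $u$, of the attributes and subtrees attached to the root at times at most $u$. Define $g_u^+$ likewise for times at least $u$, and set $g_0^-=g_{L+1}^+=0$. Both $g_u^-$ and $g_u^+$ are at most $x_u$, so Lemma 2 gives
$$
g_u^\pm\ge w(\eta^2g^\pm_{u\pm1}+c\lambda^2x_u),\qquad
x_u\ge w(\eta^2g^-_{u-1}+\eta^2g^+_{u+1}+c\lambda^2x_u).
$$
Iterating,
$$
x_u\ge c\lambda^2w\sum_{u'=1}^L(w\eta^2)^{|u-u'|}x_{u'}.
$$
The vector $x$ is positive, so the symmetric nonnegative matrix on the right has spectral radius at most one. Testing against the constant vector gives
$$
\frac{c\lambda^2w}L\sum_{u,u'=1}^L(w\eta^2)^{|u-u'|}\le1.
$$

At $w=1$, the left side tends to $c\lambda^2(1+\eta^2)/(1-\eta^2)>1$ as $L\to\infty$. Fix $L$ for which it exceeds one. By continuity in $w$, some $x_u$ is at least a constant $\delta'>0$ that does not depend on $\alpha$.

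Using one neighbour at that time, when there is one, gives
$$
x_L\ge\eta^{2L}(1-e^{-c})\lambda^2\delta'=:4\delta.
$$
By martingale convergence, a neighbourhood of finite radius already has quality at least $2\delta$, and so carries information at least $\delta$. The same holds asymptotically in the graph, by local convergence. The states of different nodes are independent, so
$$
I(Z^t;M^t)\ge\sum_iI(Z_i^t;M^t)\ge(\delta-o(1))n.
$$
Finally, discard any snapshot with more than $cn$ edges, an event whose probability tends to zero. The stored edges and binary attributes then occupy $O(n\log n)$ bits. $\square$
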